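\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage[english]{babel}
\def\R{\mathbb{R}}\def\N{\mathbb{N}}
\def\PP{\mathcal{P}}\def\Sym{\mathcal{S}}\def\M{\mathcal{M}}
\def\tr{\mathrm{trace}\,}\def\supp{\mathrm{supp}\,}
\newcommand{\head}[1]{\par\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\fin}{\hfill$\blacksquare$}
\title{The mixing measures of a Gaussian scale mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V$ be a random positive definite matrix of order $n\geq 2$, independent of $Z\sim N(0,I_n)$. We prove that the law of $V^{1/2}Z$ always determines the law of $V$ on every set of zero length. For bounded $V$, it determines the whole law of $V$ as soon as $n(n-1)/2$ suitable variances $s^*Vs$ have no uniform component. Both results are sharp. We then address the problem of Letac and Massam on the extreme points of the set of all mixing measures of a given mixture: the sets arising from compactly supported laws are exactly the non empty metrizable compact convex sets, up to affine homeomorphism, already for $n=2$.

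\noindent\textsc{Keywords:} Gaussian scale mixture, identifiability, extreme points, Cram\'er--Wold theorem, Hausdorff measure.
\newline\textsc{AMS Classification MSC2020:} Primary 62H05, Secondary 60E10, 46A55.
\end{abstract}

\section{Introduction}

Let $V$ be a random positive definite matrix of order $n$ with law $\mu$, and let $Z\sim N(0,I_n)$ be independent of it. The density $f_\mu$ of $V^{1/2}Z$ is a Gaussian scale mixture, and $\mu$ is one of its mixing measures. For $n=1$ there is no other. Letac and Massam (2018) showed that this fails for $n\geq2$, and asked (Section 4.2, Remark 4) for a description of the extreme points of the convex set of probabilities
$$\M(\mu)=\{\mu'\ ;\ f_{\mu'}=f_\mu\}.$$
Its elements are the laws whose Laplace transforms agree with that of $\mu$ on the positive matrices of rank one. The same inversion problem occurs in diffusion imaging, see Jian \textit{et al.} (2007). We say that $\mu$ is \textit{identifiable} if $\M(\mu)=\{\mu\}$; no restriction is placed on the competitor $\mu'$. Our aim is to find what the elements of $\M(\mu)$ have in common, when there is only one of them, and which convex sets $\M(\mu)$ can be.

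Section 2 reviews earlier work and reduces the problem to bounded $V$. In Section 3 we prove, with no assumption on $\mu$, that all elements of $\M(\mu)$ coincide on every set of zero length (Theorem 3.2). They need not coincide on a segment. In Section 4, Theorem 4.1 gives a criterion of identifiability which is read on finitely many one dimensional marginals of $f_\mu$, and says exactly which marginals can be used. Corollary 4.2 deduces a necessary and sufficient condition when $V$ is a random multiple of $I_n$. Section 5 deals with the problem of Letac and Massam. Theorem 5.3 states that every metrizable compact convex set is a copy of some $\M(\mu)$, so that the extreme points can form an arbitrary Polish space. The main tools are a Taylor expansion with respect to the direction of projection and, for $n=2$, the functional equation of Pexider.

\section{Non identifiability: a review}

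Throughout, $n\geq2$. We write $a^*$ for the transpose of $a$, $\Sym$ for the space of real symmetric matrices of order $n$ with the scalar product $\tr(ab)$, and $\PP$ for the cone of the positive definite ones. The order on $\Sym$ is that of quadratic forms. Sets of probabilities carry the weak topology.

For $s\in\R^n$ and $v\in\Sym$ let $q_s(v)=s^*vs$. The Fourier transform of $f_\mu$ at the point $rs$, for $r\in\R$, is $\int e^{-r^2q_s/2}d\mu$. Therefore
\begin{equation}\label{PROJ}
\mu'\in\M(\mu)\iff \mbox{each $q_s$ has the same law under $\mu$ and $\mu'$.}
\end{equation}
We call a finite signed measure on $\Sym$ \textit{null} if its images by all the $q_s$ are zero. If $aI_n\leq v\leq bI_n$ holds $\mu$ almost surely, then \eqref{PROJ}, applied to a countable dense set of vectors $s$, gives the same bounds under every $\mu'\in\M(\mu)$. In particular, when $\mu$ has compact support in $\PP$, the convex set $\M(\mu)$ is compact and metrizable.

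By \eqref{PROJ} we have a Cram\'er--Wold problem in $\Sym$ with the directions $ss^*$. These lie on a quadric, and directions lying on an algebraic hypersurface never determine all compactly supported laws: see Cuesta-Albertos, Fraiman and Ransford (2007). On the other hand, a law with finite support is determined by finitely many projections in general position, by R\'enyi (1952) and Heppes (1956). Finite Gaussian mixtures are treated by Yakowitz and Spragins (1968), and their recovery from moments in the centered case by Taveira Blomenhofer \textit{et al.} (2022).

The closest work on continuous mixtures is Nguyen and Nguyen (2026). It concerns another model, the mixtures of $N(m,\sigma^2)$ on the real line, and compares mixing measures carried by one prescribed compact set. One of its results is that uniqueness holds when the set of allowed variances has empty interior. The proof shows, by Hardy's uncertainty principle, that a null measure can be multiplied by any continuous function of the variance. Our Theorem 4.1 also goes through such a multiplication, obtained by a different argument which needs no gap in the support.

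\head{Example 1.} The following is taken from Theorem 4.2 of Letac and Massam (2018). Let $b=\mathrm{diag}(b_1,\ldots,b_n)\in\PP$, let $U$ be uniform on the orthogonal group and let $(X_1,\ldots,X_n)$ be Dirichlet with all parameters $1/2$. For a unit vector $s$, the variable $q_s(U^*bU)$ has the law of $\sum b_iX_i$. Thus $U^*bU$ and $(\sum b_iX_i)I_n$ give the same mixture.

\vspace{4mm}
The next lemma will free us from moment assumptions. A M\"obius invariance of the same kind appears in Nguyen and Nguyen (2026). The map $\tau(v)=(I_n+v^{-1})^{-1}$ is a diffeomorphism of $\PP$ onto $\{w\ ;\ 0<w<I_n\}$. Denote by $\mu^\tau$ the image by $\tau$ of the probability $c_\mu^{-1}\det(I_n+v)^{-1/2}\mu(dv)$, where $c_\mu$ is the normalizing constant.

\head{Lemma 2.1.} The constant $c_{\mu'}$ is the same for all $\mu'\in\M(\mu)$, and $\mu'\mapsto\mu'^\tau$ is a continuous affine bijection of $\M(\mu)$ onto $\M(\mu^\tau)$.

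\head{Proof.} The density $g_v$ of $N(0,v)$ satisfies
$$e^{-\|x\|^2/2}g_v(x)=\det(I_n+v)^{-1/2}g_{\tau(v)}(x).$$
Hence $e^{-\|x\|^2/2}f_\mu(x)=c_\mu f_{\mu^\tau}(x)$, which gives everything except surjectivity. Let $\rho\in\M(\mu^\tau)$. It is carried by $\{w\leq I_n\}$, and $\int e^{\|x\|^2/2}f_\rho(x)dx=1/c_\mu$. Now $\int e^{\|x\|^2/2}g_w(x)dx$ is infinite if $1$ is an eigenvalue of $w$, and equals $\det(I_n+v)^{1/2}$ if $w=\tau(v)$. So $\rho$ is the image by $\tau$ of a probability $\rho_1$ on $\PP$, and $\mu'(dv)=c_\mu\det(I_n+v)^{1/2}\rho_1(dv)$ is a probability such that $f_{\mu'}=f_\mu$ and $\mu'^\tau=\rho$. \fin

\section{The mixing measure on the sets of zero length}

Let $\nu$ be a null measure with bounded support, and fix $s,w\in\R^n$. For real $t$ we have
$$q_{s+tw}=y+tz+t^2r,\qquad y=q_s,\quad z(v)=2w^*vs,\quad r=q_w.$$
Define polynomials $c_{jk}$ on $\Sym$ by
\begin{equation}\label{CJK}
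\frac{(tz+t^2r)^k}{k!}=\sum_{j\geq k}t^jc_{jk},
\end{equation}
so that $c_{jj}=z^j/j!$. For $0\leq k\leq j$, let $m_{jk}$ be the image of $c_{jk}\nu$ by $y$. This is a signed measure on $\R$ with compact support.

\head{Lemma 3.1.} Let $0\leq p\leq j$, and suppose that $m_{jk}=0$ for $p<k\leq j$. Then $m_{jp}$ has a right continuous density. In particular $m_{jj}$ always has a density.

\head{Proof.} For a smooth function $\psi$ we have $\int\psi(y+tz+t^2r)d\nu=0$ for all $t$. The Taylor coefficient of order $j$ at $t=0$ is $\sum_{k\leq j}\int\psi^{(k)}dm_{jk}$. Thus, in the sense of distributions,
$$\sum_{k=0}^p(-1)^km_{jk}^{(k)}=0.$$
If $p=0$ this says $m_{j0}=0$. Otherwise convolve $p$ times with $H={\bf 1}_{[0,\infty)}$, which is legitimate since all supports are bounded on the left. We get
$$m_{jp}=-\sum_{k<p}(-1)^{p-k}H^{*(p-k)}*m_{jk}.$$
The term $k=p-1$ is, up to sign, the distribution function of a finite signed measure, and the other terms are continuous functions. \fin

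\vspace{4mm}
A subset of $\Sym$ has \textit{zero length} if its one dimensional Hausdorff measure is zero. Every set of Hausdorff dimension less than one has this property.

\head{Theorem 3.2.} Let $\mu$ and $\mu'$ be any two probabilities on $\PP$ such that $f_\mu=f_{\mu'}$. Then
\begin{enumerate}
\item $\mu(E)=\mu'(E)$ for every Borel set $E\subset\PP$ of zero length. In particular $\mu$ and $\mu'$ have the same atoms, with the same masses.
\item If $\mu$ is carried by a set of zero length, then $\mu'=\mu$.
\end{enumerate}

\head{Proof.} Part 2 follows from part 1. A diffeomorphism preserves the sets of zero length, so by Lemma 2.1 we may assume that $\nu=\mu-\mu'$ has bounded support. Write $\nu=\nu^+-\nu^-$ for its Jordan decomposition and suppose that part 1 fails. By inner regularity, after exchanging $\mu$ and $\mu'$ if necessary, there is a compact set $F$ of zero length such that
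$$\nu^+(F)>0,\qquad \nu^-(F)=0.$$

Fix a unit vector $s$. The compact set $N=q_s(F)$ has Lebesgue measure zero. By Lemma 3.1 we have $m_{jj}(N)=0$, that is
$$\int_{\{q_s\in N\}}(w^*vs)^j\,\nu(dv)=0\qquad\mbox{for all } j\geq0,\ w\in\R^n.$$
The image of ${\bf 1}_N(q_s)\nu$ by $v\mapsto vs$ therefore has compact support and zero moments, so it is zero. Consider
$$F_s=\{v\in\Sym\ ;\ vs=v's\mbox{ for some }v'\in F\}.$$
This set is defined by a condition on $vs$, and $F\subset F_s\subset\{q_s\in N\}$. Hence $\nu(F_s)=0$ and $\nu^-(F_s)=\nu^+(F_s)\geq\nu^+(F)$. Let $\omega$ be the uniform probability on the unit sphere. Since $\{(v,s)\ ;\ v\in F_s\}$ is closed, Fubini's theorem applies and gives
\begin{equation}\label{FUB}
\int\omega\{s\ ;\ v\in F_s\}\,\nu^-(dv)\geq\nu^+(F)>0.
\end{equation}

We now show that the integrand is zero at every $v\notin F$. Let $\delta>0$ be the distance from $v$ to $F$. Given $\varepsilon>0$, cover $F$ by balls with centers $v_i\in F$ and radii $r_i$ such that $\sum r_i<\varepsilon$. The symmetric matrix $v-v_i$ has a unit eigenvector $\xi_i$ whose eigenvalue has modulus at least $\delta/\sqrt n$. If $vs=v's$ with $v'$ in the $i$th ball, then
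$$\frac{\delta}{\sqrt n}|\xi_i^*s|\leq\|(v-v_i)s\|=\|(v'-v_i)s\|\leq r_i.$$
This confines $s$ to a band of $\omega$ measure at most $C_nr_i/\delta$, where $C_n$ depends only on $n$. Thus $\omega\{s\ ;\ v\in F_s\}\leq C_n\varepsilon/\delta$ for every $\varepsilon$. Since $\nu^-(F)=0$, this contradicts \eqref{FUB}. \fin

\head{Example 2.} Here is an example showing that zero length cannot be replaced by finite length. It is also the building block of Section 5. For $n=2$ we use on $\Sym$ the coordinates
\begin{equation}\label{COORD}
x_1=v_{11},\qquad x_2=v_{22},\qquad x_3=v_{11}+v_{22}-2v_{12},
\end{equation}
each of which is one of the $q_s$. Then
\begin{equation}\label{QS}
q_s=s_1(s_1+s_2)\,x_1+s_2(s_1+s_2)\,x_2-s_1s_2\,x_3.
\end{equation}
The pairwise products of these three coefficients have sum zero. Hence the operator
$$\Box=\partial_1\partial_2+\partial_1\partial_3+\partial_2\partial_3$$
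annihilates $\psi(q_s)$ for all $s$ and all smooth $\psi$. For a box $B=\prod_{i=1}^3[a_i,b_i]$ we have
$$\partial_1\partial_2{\bf 1}_B=(\delta_{a_1}-\delta_{b_1})\otimes(\delta_{a_2}-\delta_{b_2})\otimes{\bf 1}_{[a_3,b_3]}(x_3)dx_3,$$
and similarly for the two other terms. So $\Box{\bf 1}_B$ is a null measure carried by the edges of $B$. Its density with respect to length is $+1$ on the two tripods issued from $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$, and $-1$ on the skew hexagon formed by the six other edges. For the cube $[7,8]^2\times[1,2]$, which lies in $\PP$, the uniform law on the two tripods and the uniform law on the hexagon thus give the same mixture. For $n>2$, replace $v$ by the block diagonal matrix $v\oplus I_{n-2}$.

\section{Identifiability from one dimensional marginals}

A probability on $\R$ has a \textit{uniform component} if it dominates a positive multiple of the Lebesgue measure of some non empty open interval. Otherwise we call it \textit{thin}. Singular laws are thin, and so are laws with nowhere dense support. Note that the law of $q_s(V)$ is the unique mixing measure of the real variable $s^*V^{1/2}Z$. Its thinness is therefore a property of a marginal of $f_\mu$.

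\subsection{The general criterion}

\head{Theorem 4.1.} Let $T\subset\R^n$ be finite and let $L_T=\{h\in\Sym\ ;\ s^*hs=0\mbox{ for all }s\in T\}$. The following are equivalent.
\begin{enumerate}
\item There exists $x\in\R^n$ such that $hx\neq0$ for every non zero $h\in L_T$.
\item Every probability $\mu$ on $\PP$ with bounded support, under which the law of $q_s$ is thin for all $s\in T$, is identifiable.
\end{enumerate}
The smallest size of such a set $T$ is $n(n-1)/2$.

\head{Proof.} Assume 1, let $\mu$ be as in 2 and let $\mu'\in\M(\mu)$. We begin with the following claim: if $\nu$ is null, if $|\nu|\leq C(\mu+\mu')$ for some constant $C$, and if $s\in T$, then $\varphi(q_s)\nu$ is null for every continuous function $\varphi$.

Fix $w$ and use the notation of Section 3. By \eqref{PROJ}, each $|m_{jk}|$ is bounded by a multiple of the law of $q_s$ under $\mu$. Suppose that for some $j$ the $m_{jk}$ are not all zero, and let $p$ be the largest index with $m_{jp}\neq0$. By Lemma 3.1, $m_{jp}$ has a right continuous density. The modulus of this density is then bounded below by a positive constant on some interval, against thinness. So all the $m_{jk}$ vanish. Taking $t=1$ in \eqref{CJK} we get $\int\varphi(y)(z+r)^kd\nu=0$ for all $k$ and all continuous $\varphi$. By the binomial formula, $\int q_{s+w}^k\,\varphi(q_s)d\nu=0$ for all $k$. Since $w$ is arbitrary and the support is bounded, the claim is proved.

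Now take $\nu=\mu-\mu'$ and apply the claim once for each $s\in T$, with $\varphi(y)=e^{\theta_sy}$. We find that the analytic function $a\mapsto\int e^{\tr(av)}\nu(dv)$ on $\Sym$ vanishes on the range of
$$(\theta,w)\in\R^T\times\R^n\mapsto\sum_{s\in T}\theta_sss^*+ww^*.$$
At $(0,x)$ the range of the differential of this map is spanned by the $ss^*$ for $s\in T$ and the $xw^*+wx^*$ for $w\in\R^n$. Its orthogonal is $\{h\in L_T\ ;\ hx=0\}=\{0\}$. The Laplace transform of $\nu$ thus vanishes on an open set, and $\nu=0$.

Assume next that 1 fails, and let $h_1,\ldots,h_d$ be a basis of $L_T$. The gradients $2h_ix$ of the polynomials $x^*h_ix$ are linearly dependent at every $x$. By the Jacobian criterion these polynomials are algebraically dependent: there is a polynomial $Q\neq0$ such that $Q(x^*h_1x,\ldots,x^*h_dx)=0$ for all $x$. Let $\psi\neq0$ be smooth with support in a small ball around $0$ in $\R^d$, and let $\nu$ be the image of $(Q(\partial)\psi)(\theta)d\theta$ by $\theta\mapsto I_n+\sum\theta_ih_i$. The Fourier transform shows that $\nu\neq0$, and integration by parts gives $\int e^{-q_x}d\nu=0$ for all $x$. After normalization, $\nu^+$ and $\nu^-$ are two different laws with compact support in $\PP$ and the same mixture. Under both, $q_s$ is constant for $s\in T$. So 2 fails.

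Finally, 1 implies $\dim L_T\leq n$, so that $T$ has at least $n(n+1)/2-n$ elements. This bound is reached by $T=\{e_i+e_j\ ;\ 1\leq i\leq j<n\}$ with $x=e_n$, where $(e_i)$ is the canonical basis. \fin

\head{Example 3.} For $n=2$ a single non zero vector suffices: a bounded $V$ has an identifiable law as soon as $V_{11}$ is thin, whatever the two other entries may be. By letting $V_{11}$ be uniform on a Cantor set of positive measure, we obtain identifiable laws with a density on $\PP$. For $n=3$ it is enough that the three diagonal entries are thin, as we see by taking $x=(1,1,1)^*$. For $n\geq4$ thinness of the diagonal entries is no longer enough, since $n<n(n-1)/2$.

\subsection{The case of a scalar mixture}

\head{Corollary 4.2.} Let $\Lambda>0$ be any random variable. The law $\mu$ of $\Lambda I_n$ is identifiable if and only if the law of $\Lambda$ is thin.

\head{Proof.} Suppose that the law of $\Lambda$ is thin. Passing from $\mu$ to $\mu^\tau$ multiplies it by a positive continuous function and transports it by $\lambda\mapsto\lambda/(1+\lambda)$. Both operations preserve thinness. So every $q_s$ is thin under $\mu^\tau$, and we conclude by Theorem 4.1 and Lemma 2.1.

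Conversely, suppose that the law of $\Lambda$ has a uniform component on $J=(\alpha,\alpha+2\eta)$. In Example 1 take $b$ non scalar with $b<\eta I_n$, and let $R$ be uniform on $(\alpha,\alpha+\eta)$ and independent of $U$ and of the $X_i$. The laws $\mu_1$ of $RI_n+U^*bU$ and $\mu_2$ of $(R+\sum b_iX_i)I_n$ are different and give the same mixture. Since $R+\sum b_iX_i$ has a bounded density which vanishes outside $J$, the measure $\mu+\varepsilon(\mu_1-\mu_2)$ is positive for small $\varepsilon>0$. It is a second element of $\M(\mu)$. \fin

\section{The convex set of the mixing measures}

We now show that $\M(\mu)$ can have any shape. Null measures are easy to produce; the difficulty is to be sure that no unwanted mixing measure exists. We first find a class of laws for which all of $\M(\mu)$ can be controlled.

\subsection{Mixing measures carried by a grid}

Let $n=2$ and use the coordinates \eqref{COORD}. Fix an increasing sequence $d_0<d_1<\cdots$ tending to infinity. The \textit{cells} are the boxes
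$$[d_i,d_{i+1}]\times[d_j,d_{j+1}]\times[l,l+1],\qquad i,j\in\N=\{0,1,\ldots\},\quad l\in\{1,2\},$$
and the \textit{grid} $\Gamma$ is the union of their edges. A \textit{step function} is a sum $\Phi=\sum_Bc_B{\bf 1}_B$ over all cells, with arbitrary real coefficients. By Example 2, $\Box\Phi$ is a locally finite signed measure on $\Gamma$, with a constant density $(\Box\Phi)_e$ on each edge $e$.

\head{Proposition 5.1.} Let $\mu$ be a probability without atoms carried by $\PP\cap\Gamma$. Then every $\mu'\in\M(\mu)$ has the form $\mu+\Box\Phi$ for some step function $\Phi$.

\head{Proof.} We first locate $\mu'$. Each $x_i$ has the same law under $\mu$ and $\mu'$, so $\mu'$ is carried by $[d_0,\infty)^2\times[1,3]$. With $D=\{d_0,d_1,\ldots\}$, the function
$$N(x)={\bf 1}_D(x_1)+{\bf 1}_D(x_2)+{\bf 1}_{\{1,2,3\}}(x_3)$$
equals $2$ almost surely under $\mu$, and therefore $\int Nd\mu'=2$. The set $\{N=3\}$ is countable, and $\mu'$ has no atoms by Theorem 3.2. Hence $N=2$ almost surely under $\mu'$, and $\mu'$ is carried by $\Gamma$.

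For $a,b>0$ consider the linear form
$$\ell_{a,b}(x)=\frac{x_1}{a}+\frac{x_2}{b}-\frac{x_3}{a+b}.$$
By \eqref{QS} it is a positive multiple of $q_s$ for $s=(b,a)^*$. It tends to $+\infty$ at infinity on $\Gamma$, locally uniformly in $(a,b)$. On a cell $B$ all these forms reach their minimum at the same corner $p_B=(d_i,d_j,l+1)$, and only there. The key is the following claim.

\vspace{2mm}
\textit{If $\nu\neq0$ is a null measure on $\Gamma$ without atoms, then there exist a cell $B$ and a number $c$ such that $p_B$ is a point of $\supp\nu$ where $\ell_{1,1}$ is smallest, and $\nu-c\,\Box{\bf 1}_B$ vanishes near $p_B$.}
\vspace{2mm}

On each edge which meets $\supp\nu$, the point of the support where $\ell_{a,b}$ is smallest does not depend on $(a,b)$. So, for $(a,b)$ near $(1,1)$, the minimizers of $\ell_{a,b}$ on $\supp\nu$ belong to a fixed finite set, and they also minimize $\ell_{1,1}$ if $(a,b)$ is close enough to $(1,1)$. The rational functions $1/a$, $1/b$ and $1/(a+b)$ are linearly independent, so $\ell_{a,b}$ separates the points of this finite set for $(a,b)$ in a dense open set. We thus obtain a minimizer $p$ of $\ell_{1,1}$ and a small closed square $W$ such that $p$ is the only minimizer of $\ell_{a,b}$ on $\supp\nu$ for every $(a,b)\in W$.

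Near $p$, the support of $\nu$ lies in the three half lines issued from $p$ with directions $e_1$, $e_2$ and $-e_3$. Denote by $F_1(r),F_2(r),F_3(r)$ the masses given by $\nu$ to their initial segments of length $r$. These functions are continuous and vanish at $0$. By compactness, the set $\supp\nu\cap\{\ell_{a,b}\leq\ell_{a,b}(p)+y\}$ shrinks to $p$ as $y\downarrow0$, uniformly for $(a,b)\in W$. Its mass is zero because $\nu$ is null. Therefore, for some $\varepsilon>0$,
$$F_1(ay)+F_2(by)+F_3((a+b)y)=0,\qquad (a,b)\in W,\quad 0<y<\varepsilon.$$
This is Pexider's equation $F_1(\alpha)+F_2(\beta)+F_3(\alpha+\beta)=0$ on an open convex subset of $(0,\infty)^2$ whose closure contains the origin. Applying $\partial_\alpha\partial_\beta$ in the sense of distributions gives $F_3(r)=cr$ for small $r$. Applying $\partial_\alpha$ and $\partial_\beta$ then gives $F_1(r)=F_2(r)=-cr$. We have $c\neq0$ since $p\in\supp\nu$. So all three half lines start inside $\Gamma$, which means that $p=p_B$ for a cell $B$. The signs are those of Example 2, and the claim is proved.

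Start from $\nu_0=\mu'-\mu$ and, as long as $\nu_k\neq0$, use the claim to define $\nu_{k+1}=\nu_k-c_k\Box{\bf 1}_{B_k}$. Put $p_k=p_{B_k}$ and $y_k=\ell_{1,1}(p_k)$. Since $\ell_{1,1}>y_k$ on $B_k\setminus\{p_k\}$, the sequence $(y_k)$ is non decreasing. Moreover $p_j\notin\supp\nu_k$ for all $k>j$. This holds for $k=j+1$; and if it holds for $k$, then $p_j\neq p_k$ and $y_j\leq y_k$, so that $p_j\notin B_k$ and it holds for $k+1$. The cells $B_k$ are therefore distinct, and either the process stops or $y_k\to\infty$. As $\nu_k$ vanishes on $\{\ell_{1,1}<y_k\}$, we get in both cases $\nu_0=\Box\sum_kc_k{\bf 1}_{B_k}$. \fin

\head{Example 4.} Let $\mu$ be the uniform law on the tripods of the cube $B$ of Example 2, and take $d_i=7+i$. The laws of the $x_i$ force every $\mu'\in\M(\mu)$ to be carried by $B$. In the above proof, the three edges of $B_k$ issued from $p_k$ are charged by $\nu_k$, so $B$ is the only cell which can be used. Hence $\M(\mu)$ is exactly the segment joining the law on the tripods to the law on the hexagon.

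\subsection{A normal form for compact convex sets}

By a compact convex set we mean a non empty compact convex subset of a Hausdorff locally convex space. We describe it by sparse equations with coefficients $\pm1$. De Loera and Onn (2006) proved that every rational polytope is a three way transportation polytope, and we borrow from them the use of binary expansions as a first step.

\head{Lemma 5.2.} Every metrizable compact convex set $C$ is affinely homeomorphic to a set
$$K=\Big\{t\in\prod_{k\in\N}J_k\ ;\ \sum_k\sigma_{mk}t_k=0\ \mbox{ for all }m\in\N\Big\}$$
with the following properties.
\begin{enumerate}
\item The $J_k$ are compact intervals containing $0$, and their lengths $|J_k|$ have a finite sum.
\item The $\sigma_{mk}$ belong to $\{-1,0,1\}$. Each equation involves a finite non zero number of unknowns, and each unknown occurs in at least one and at most eight equations.
\item Together with each equation, the list contains its opposite.
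\end{enumerate}

\head{Proof.} The points of $C$ are separated by a sequence of continuous affine functions. After translating and scaling them, we may assume that $0\in C\subset\prod_{i\in\N}[-2^{-i},2^{-i}]$. Let $\varphi_0,\varphi_1,\ldots$ list the non zero linear forms in finitely many coordinates with integer coefficients. By the Hahn--Banach theorem and rational approximation, a point $h$ of the product belongs to $C$ if and only if $\varphi_j(h)\in\varphi_j(C)$ for all $j$.

For $i,r\in\N$ introduce unknowns $t_{ir}$ and $t'_{ir}$ in $[-2^{-i-r},2^{-i-r}]$, with the equations
$$t_{ir}=t'_{ir},\qquad t_{ir}=t_{i,r+1}+t'_{i,r+1}.$$
Their solutions are $t_{ir}=t'_{ir}=2^{-r}h_i$ with $h$ in the product. Suppose that the coefficients of $\varphi_j$ have at most $L_j$ binary digits. For any integer $R_j\geq L_j$, the number $2^{-R_j}\varphi_j(h)$ is a sum, with signs, of distinct unknowns $t_{ir}$ such that $R_j-L_j<r\leq R_j$. Choose the $R_j$ successively, so large that these ranges of $r$ are disjoint and that the interval $2^{-R_j}\varphi_j(C)$ has length at most $2^{-j}$. For each $j$, add an unknown ranging over this interval, and the equation stating that it equals the above signed sum. The solutions now correspond to the points $h\in C$, and each unknown occurs in at most four equations. It remains to write every equation twice, with opposite signs, and to renumber. \fin

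\subsection{Every compact convex set occurs}

\head{Theorem 5.3.} Let $n\geq2$ and let $C$ be a metrizable compact convex set. Then
\begin{enumerate}
\item For every non empty open set $O\subset\PP$ there exists a probability $\mu$ with compact support in $O$ such that $\M(\mu)$ is affinely homeomorphic to $C$.
\item The compactly supported laws $\mu$ for which $\M(\mu)$ is affinely homeomorphic to $C$ are dense among all probabilities on $\PP$.
\end{enumerate}

\head{Proof.} If $C$ is a point, finitely supported laws will do, by Theorem 3.2. Otherwise we replace $C$ by the set $K$ of Lemma 5.2. We work first with $n=2$ and an unbounded support. The lower layer of cells will store the unknowns, and the upper layer will compute the partial sums of the equations.

\vspace{2mm}\noindent\textit{Step 1: the step functions $\Phi_t$.} A step function $\Phi$ is a pair of arrays $u^-(i,j)$ and $u^+(i,j)$ on $\N^2$, which give its values on the layers $1<x_3<2$ and $2<x_3<3$. We call $i$ the column and $j$ the row, and extend the arrays by $0$ to negative indices. Put $\Delta_1u(i,j)=u(i,j)-u(i-1,j)$ and $\Delta_2u(i,j)=u(i,j)-u(i,j-1)$. The jumps of $\Phi$ at the heights $x_3=1,2,3$ are $u^-$, $u^+-u^-$ and $-u^+$. The densities $(\Box\Phi)_e$ are therefore the values on $\N^2$ of the arrays
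\begin{equation}\label{HOR}
\Delta_\alpha u^-,\qquad\Delta_\alpha(u^+-u^-),\qquad-\Delta_\alpha u^+\qquad(\alpha=1,2)
\end{equation}
for the horizontal edges, and of
\begin{equation}\label{VER}
\Delta_1\Delta_2u^-,\qquad\Delta_1\Delta_2u^+
\end{equation}
for the vertical ones.

Let $m_k$ and $m'_k$ be the first and the last equations containing the unknown $k$, and let $\kappa_m$ be the last unknown of the equation $m$. Put $i_{mk}=2k$ if $\sigma_{mk}=1$, and $i_{mk}=2k+1$ if $\sigma_{mk}=-1$. Consider the rectangles of $\N^2$
$$A_k=\{2k\}\times\{2m_k,2m_k+1,\ldots,2m'_k\},\qquad A_{mk}=\{i_{mk},\ldots,2\kappa_m+1\}\times\{2m\},$$
the second one being defined when $\sigma_{mk}\neq0$. For $t\in K$ let $\Phi_t$ be given by
$$u_t^-=\sum_kt_k{\bf 1}_{A_k},\qquad u_t^+=\sum_{m,k}\sigma_{mk}t_k{\bf 1}_{A_{mk}}.$$
Since $t$ solves the equations, $\Delta_1u_t^+(i,2m)=0$ unless $i$ is one of the $i_{mk}$, and
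\begin{equation}\label{JUMP}
\Delta_1u^+_t(i_{mk},2m)=\sigma_{mk}t_k=\Delta_1u^-_t(i_{mk},2m).
\end{equation}

\vspace{2mm}\noindent\textit{Step 2: the measure $\mu$.} Let $A$ be the union of all these rectangles. The row $j$ meets $A_k$ only if the unknown $k$ occurs in an equation $m\leq j/2$, and meets $A_{mk}$ only if $j=2m$. The column $i$ meets $A_k$ or $A_{mk}$ only if $k\leq i/2$. So $A$ has finitely many points in each row and in each column. We can thus choose integers $0=N_0<N_1<\cdots$ such that $(i,j)\in A$ and $\min(i,j)<N_r$ imply $\max(i,j)<N_{r+1}$. Take for $(d_i)$ an increasing sequence with $d_{N_r}=7+r$. On the cells lying over $A$ we then have $|x_1-x_2|\leq2$ and $\tr v=x_1+x_2\geq14$, so that
$$4\det v=2x_3(x_1+x_2)-x_3^2-(x_1-x_2)^2\geq2\,\tr v-13\geq\tr v.$$
Hence $v\geq I_2/4$ on these cells.

Each rectangle $A_k$ or $A_{mk}$ corresponds to a box of height $1$ inside the band $|x_1-x_2|\leq2$. Its two horizontal sides add up to at most $4$, so the total length of its edges is at most $20$. Each $t_k$ is, up to sign, the coefficient of at most nine boxes. Thus
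\begin{equation}\label{SERIES}
\Box\Phi_t=\sum_kt_k\beta_k,
\end{equation}
where the $\beta_k$ are null measures with total variation at most $180$. The series converges in total variation, uniformly on $K$. Let $\mu_0$ be the measure on $\Gamma$ whose density on the edge $e$ is
$$\gamma_e=-\min_{t\in K}(\Box\Phi_t)_e.$$
We have $\gamma_e\geq0$ since $0\in K$. From $\mu_0\leq\sum_k|J_k|\,|\beta_k|$ we see that $\mu_0$ has a finite mass $M$ and is carried by $\{v\geq I_2/4\}$. By \eqref{HOR} the map $t\mapsto\Box\Phi_t$ is injective. So some $\Box\Phi_t$ is a non zero measure with total mass zero, and $M>0$. Put $\mu=\mu_0/M$. Then
\begin{equation}\label{MAP}
t\mapsto(\mu_0+\Box\Phi_t)/M
\end{equation}
is a continuous affine injection of $K$ into $\M(\mu)$.

\vspace{2mm}\noindent\textit{Step 3: the map \eqref{MAP} is onto.} By Proposition 5.1 we have to show that a step function $\Phi=(u^-,u^+)$ with $\mu_0+\Box\Phi\geq0$ is one of the $\Phi_t$. The hypothesis says that each entry of \eqref{HOR} and \eqref{VER} is at least the minimum over $t\in K$ of the same entry for $\Phi_t$. In particular, an entry which vanishes for all the $\Phi_t$ is non negative for $\Phi$.

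(a) Fix $j$. For large $i$, none of the points $(i,0),\ldots,(i,j)$ is in $A$. At these points the three arrays \eqref{HOR} with $\alpha=2$ are then non negative. Their sum is zero, so they vanish, and $u^\pm(i,j)=0$. Thus $u^\pm$ has finite support in each row and, by the same argument with $\alpha=1$, in each column.

(b) On an odd row every $u_t^+$ vanishes, so that $-\Delta_1u^+\geq0$ there. By (a) these numbers have sum zero. Hence $u^+=0$ on the odd rows. In the same way $\Delta_2u^-\geq0$ on an odd column, and $u^-=0$ on the odd columns.

(c) By (b), the values of $\Delta_1\Delta_2u^-$ at $(2k,j)$ and $(2k+1,j)$ are $\Delta_2u^-(2k,j)$ and its opposite. The same is true for each $u_t^-$. Consequently
$$\min_{t\in K}\Delta_2u_t^-(2k,j)\leq\Delta_2u^-(2k,j)\leq\max_{t\in K}\Delta_2u_t^-(2k,j).$$
So $\Delta_2u^-(2k,j)$ vanishes unless $j=2m_k$ or $j=2m'_k+1$, and its value $\theta_k$ at $j=2m_k$ belongs to $J_k$. With (a) we get $u^-=\sum_k\theta_k{\bf 1}_{A_k}$. Using in the same way the values of $\Delta_1\Delta_2u^+$ at $(i,2m)$ and $(i,2m+1)$, we see that $\Delta_1u^+(i,2m)=0$ unless $i$ is one of the $i_{mk}$.

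(d) By \eqref{JUMP}, the array $\Delta_1(u_t^+-u_t^-)$ vanishes at $(i_{mk},2m)$ for all $t$. Therefore
\begin{equation}\label{SLACK}
\Delta_1u^+(i_{mk},2m)\geq\Delta_1u^-(i_{mk},2m)=\sigma_{mk}\theta_k.
\end{equation}
Summing along the row $2m$ and using (a) and (c), we obtain $0\geq\sum_k\sigma_{mk}\theta_k$. The opposite equation is also in the list, so this sum is zero and all the inequalities \eqref{SLACK} are equalities. Thus $\theta\in K$ and $\Phi=\Phi_\theta$. Since $K$ is compact, \eqref{MAP} is an affine homeomorphism onto $\M(\mu)$.

\vspace{2mm}\noindent\textit{Step 4: compact support and arbitrary $n$.} By Lemma 2.1 and compactness, $\M(\mu^\tau)$ is also a copy of $K$. The law $\mu^\tau$ is carried by $\{I_2/5\leq w\leq I_2\}$. Take $v_0\in O$, and let $\mu_1$ be the image of $\mu^\tau$ by
$$w\mapsto v_0+\eta\,(w\oplus0_{n-2}),$$
where $\eta>0$ is so small that $\mu_1$ has compact support in $O$. If the law of $v_0+\eta Y$ belongs to $\M(\mu_1)$, then \eqref{PROJ} shows that $Y\geq0$ and $Y_{ii}=0$ for $i>2$, almost surely. Hence $Y=Y'\oplus0_{n-2}$. By \eqref{PROJ} again, $Y'\geq I_2/5$ and the law of $Y'$ is in $\M(\mu^\tau)$. So $\M(\mu_1)$ is the image of $\M(\mu^\tau)$, which proves 1.

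Finally let $\rho$ be a law with finite support and let $0<\varepsilon<1$. By Theorem 3.2, every element of $\M((1-\varepsilon)\rho+\varepsilon\mu_1)$ dominates $(1-\varepsilon)\rho$. This set is therefore $(1-\varepsilon)\rho+\varepsilon\M(\mu_1)$, and 2 follows. \fin

\head{Corollary 5.4.} Let $n\geq2$. A topological space is homeomorphic to the set of extreme points of $\M(\mu)$, for some $\mu$ with compact support in $\PP$, if and only if it is a non empty Polish space.

\head{Proof.} The extreme points of a metrizable compact convex set form a non empty $G_\delta$ subset, hence a Polish space. Conversely, by a theorem of Choquet, for which see Haydon (1975), every non empty Polish space is homeomorphic to the set of extreme points of a metrizable compact simplex. Apply Theorem 5.3 to this simplex. \fin

\head{Remarks.}
\begin{enumerate}
\item A bivariate Gaussian scale mixture can thus have exactly $k$ extreme mixing measures, for any $k\geq1$. Taking for $C$ a square, we see that the decomposition of a mixing measure into extreme ones need not be unique. Taking the simplex of Poulsen (1961), we see that the extreme points can be dense. Since $O$ is arbitrary, all of this occurs for mixtures as close as we wish to a normal density in $L^2(\R^n)$.

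\item For $s=(1,x)^*$ we have $q_s(V)=V_{11}+2xV_{12}+x^2V_{22}$. After a translation into $\PP$, our results for $n=2$ apply to the quadratic regression with bounded random coefficients, when the law of the response is known for every real $x$. See Masten (2018) for the failure of identification in random coefficient models with functionally related regressors.

\item Theorem 5.3 settles which convex sets, and which spaces of extreme points, can occur in the problem of Letac and Massam. It does not list the extreme points for a prescribed mixture such as the multivariate Student density, and we leave that question open.
\end{enumerate}

\section{References}

\vspace{4mm}\noindent\textsc{Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T.} (2007) A sharp form of the Cram\'er--Wold theorem. \textit{J. Theoret. Probab.} \textbf{20}, 201--209.

\vspace{4mm}\noindent\textsc{De Loera, J. A. and Onn, S.} (2006) All linear and integer programs are slim 3-way transportation programs. \textit{SIAM J. Optim.} \textbf{17}, 806--821.

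\vspace{4mm}\noindent\textsc{Haydon, R.} (1975) A new proof that every Polish space is the extreme boundary of a simplex. \textit{Bull. London Math. Soc.} \textbf{7}, 97--100.

\vspace{4mm}\noindent\textsc{Heppes, A.} (1956) On the determination of probability distributions of more dimensions by their projections. \textit{Acta Math. Acad. Sci. Hungar.} \textbf{7}, 403--410.

\vspace{4mm}\noindent\textsc{Jian, B., Vemuri, B. C., \"Ozarslan, E., Carney, P. R. and Mareci, T. H.} (2007) A novel tensor distribution model for the diffusion-weighted MR signal. \textit{NeuroImage} \textbf{37}, 164--176.

\vspace{4mm}\noindent\textsc{Letac, G. and Massam, H.} (2018) Gaussian approximation of Gaussian scale mixtures. arXiv 1810.02036.

\vspace{4mm}\noindent\textsc{Masten, M. A.} (2018) Random coefficients on endogenous variables in simultaneous equations models. \textit{Rev. Econ. Stud.} \textbf{85}, 1193--1250.

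\vspace{4mm}\noindent\textsc{Nguyen, N. N. and Nguyen, X.} (2026) Identifiability of infinite location-scale Gaussian mixtures. arXiv 2611.29836.

\vspace{4mm}\noindent\textsc{Poulsen, E. T.} (1961) A simplex with dense extreme points. \textit{Ann. Inst. Fourier} \textbf{11}, 83--87.

\vspace{4mm}\noindent\textsc{R\'enyi, A.} (1952) On projections of probability distributions. \textit{Acta Math. Acad. Sci. Hungar.} \textbf{3}, 131--142.

\vspace{4mm}\noindent\textsc{Taveira Blomenhofer, A., Casarotti, A., Oneto, A. and Micha{\l}ek, M.} (2022) Identifiability for mixtures of centered Gaussians and sums of powers of quadratics. arXiv 2204.09356.

\vspace{4mm}\noindent\textsc{Yakowitz, S. J. and Spragins, J. D.} (1968) On the identifiability of finite mixtures. \textit{Ann. Math. Statist.} \textbf{39}, 209--214.

\end{document}
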